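# Wiring range, hexagonal ganglion cell mosaics, and a sharp lower bound on pinwheel density

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical wiring hypothesis derives cortical orientation maps from Moiré interference between hexagonal mosaics of ON and OFF retinal ganglion cells (RGCs). For one wiring rule, Schottdorf et al. calculated a pinwheel density of $2\sqrt3\approx3.46$ and found in simulations that disorder does not bring it down to the measured 3.14.

Here we determine how far this finding extends to other rules. We admit every rule that respects the symmetries of the lattices, yields isolated pinwheels, and draws on spatially independent randomness within a hexagonal window of radius $R$. The density $\rho$ is the mean number of pinwheels per squared Moiré wavelength $\Lambda_c$. For lattices that repeat in every Moiré cell, we prove $\rho\ge2\sqrt3$ whenever $R<\Lambda_c/6$. Both constants are optimal. For $R<4\Lambda_c/21$ we prove $\rho>3.197$, still above the pooled experimental confidence interval. For every $R>2\Lambda_c/9$ we construct a rule with $\rho=\pi$. The bound $2\sqrt3$ also holds for incommensurate and distorted lattices with bounded, continuously distributed isotropic jitter. This requires a homogeneous isotropic rule, and a twist and strain that are sufficiently small given the jitter and the wiring radius.

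## Author Summary

When a model disagrees with experiment, either its central idea or one of its details may be at fault. We separate these possibilities for the proposal that two hexagonal retinal mosaics lay out the orientation map. For mosaics that repeat with their interference pattern, no symmetric choice of weights, nonlinearities or independent noise removes the excess of pinwheels while the wiring is sufficiently local. A modestly larger range permits artificial rules with the observed number of pinwheels.

## Introduction

Soodak and Ringach proposed that neurons in the primary visual cortex inherit their preferred orientations from a few nearby RGCs [1,2]. Paik & Ringach showed that two hexagonal mosaics then generate a periodic map by Moiré interference [3]. Pinwheel density provides a stringent test of this idea, because it is nearly the same in widely separated species [4]. Schottdorf et al. [5] obtained the interval $[3.09,3.19]$ from pooled data, which they call the common design consistency range. The single-species intervals together span $[2.93,3.42]$. They showed that the Moiré layout has density $2\sqrt3$, outside both ranges, and that disordered mosaics did not lower this value in their simulations.

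These findings concern Gaussian weights, linear summation and one read-out. For other connectivity rules the argument in [5] is heuristic. Subsequent work has addressed how the mosaics might become aligned [6] and the robustness of the competing self-organization theory [7]. We know of no bound that holds across wiring rules for these mosaics. The closest general result, the bound $\rho\ge\pi$ of Wolf & Geisel [8], assumes Gaussian statistics and does not exclude the measured value. Lee et al. [9] argued that joint rotation symmetry of positions and orientations stabilizes pinwheels in dynamical models. Kibble's estimate of defect numbers [10] presupposes a particular interpolation between independent domains.

It is classical that a symmetric orientation field is singular at its threefold rotation centers. A noisy mosaic, however, is symmetric only in distribution, and individual realizations can lose these singularities. We show that their mean number nevertheless cannot fall below the crystalline value until the wiring reaches a critical range, which we determine exactly. The proofs copy independent noise into an arrangement that no neuron can distinguish from the original. This idea is borrowed from covering arguments in distributed computing [11] and the inflation technique of causal inference [12].

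## Results

### A general class of wiring models

We identify retina and cortex with $\mathbb C$ and write $\omega=e^{2\pi i/3}$. The ON lattice is $L=r\mathbb Z[\omega]$. The OFF lattice is $L'=\lambda L$, where $\lambda=(r'/r)e^{i\Delta\alpha}\neq1$. Put
$$\mu=\frac{\lambda}{\lambda-1},\qquad M=\mu L,\qquad \Lambda_c=\frac{\sqrt3}{2}|\mu|r .$$
Then $M$ is the Moiré lattice, and $|\mu|$ and $\Lambda_c$ are the scaling factor and column spacing of [5].

We call the lattices *commensurate* if $\mu\in\mathbb Z[\omega]$. In that case $M=L\cap L'$, so the pair repeats in every Moiré cell. For example, $\mu=-4-9\omega$ gives $r=r'$ and $\Delta\alpha\approx7.34^\circ$, close to the $7^\circ$ used in [5].

The threefold rotation centers of a commensurate pair form the triangular lattice $T=M/(1-\omega)$, with edge length
$$\ell=\tfrac23\Lambda_c .$$
Each Moiré cell contains one point of $M$, called an A-center, and two other points of $T$, called B-centers. Let $\|\cdot\|$ be the norm whose unit ball is the regular hexagon with corners at the six unit vectors along the edges of $T$. For $r=r'$, these directions bisect the ON and OFF lattice axes.

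A layout is a complex field $z$ with preferred orientation $\frac12\arg z$. It is *regular* if it is continuous and nonzero outside a locally finite set. The *charge* of an exceptional point is the winding number of $z$ around it, so ordinary pinwheels have charge $\pm1$. For a region $U$, let $W(U)$ be the sum of the charges and $N(U)$ the sum of their absolute values. As in [5], a double pinwheel counts twice. The pinwheel density is
$$\rho=\Lambda_c^2\,\liminf_{t\to\infty}\frac{\mathbb E N(\{|y|<t\})}{\pi t^2}.$$
If the law of $z$ is $M$-periodic, then $\rho=\frac{\sqrt3}{2}\,\mathbb EN(\text{Moiré cell})$.

A *wiring model of range $R$* consists of a random, locally finite configuration $\xi$ of marked points, called sources, and a measurable rule $\xi\mapsto z[\xi]$, with four properties.

1. **Independence.** The restrictions of $\xi$ to disjoint Borel sets are independent.
2. **Symmetry.** Let $g$ be a rotation or translation preserving both lattices, with rotation angle $\varphi$. Then $g\xi$ has the law of $\xi$, and $z[g\xi](gy)=e^{2i\varphi}z[\xi](y)$.
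3. **Locality.** The value $z(y)$ is determined by the sources in the window $y+K$, where $K=\{\|x\|\le R\}$.
4. **Regularity.** The layout is almost surely regular.

Each RGC is a source at its lattice site, marked with its type and its random displacement. Further sources can describe random synapses or thalamic and cortical noise. The rule may have any number of layers and any nonlinearities. The range includes all stages: afferent pooling, subsequent smoothing, and the displacement of cells from their sites.

The basic example is the six-mode layout of [5]. Up to a constant phase, it is
$$z_0(y)=\sum_{j=0}^2e^{2i\arg k_j}\cos(k_j\cdot y),\qquad k_j=\omega^jk_0,$$
where $k_0$ is a shortest reciprocal vector of $M$. Its zeros are the A-centers, with charge $2$, and the B-centers, with charge $-1$. It has four pinwheels per cell and $\rho=2\sqrt3$.

### Local wiring cannot reach the observed density

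**Theorem 1.** *Consider any wiring model of range $R$ on commensurate lattices.*

*(a) If $R<\Lambda_c/6$, then $\rho\ge2\sqrt3$. The same holds for circular windows of radius less than $\Lambda_c/(3+2\sqrt3)$.*

*(b) If $R<4\Lambda_c/21$, then $\rho\ge24\sqrt3/13>3.197$.*

Neither bound requires the noise to be weak or Gaussian. The first lies above the single-species range, and the second above the common design range.

### Random wiring beyond the critical range

**Theorem 2.** *Fix any commensurate lattices.*

*(a) For every $R>\Lambda_c/6$, some wiring model of range $R$ has $\rho<2\sqrt3$.*

*(b) For every $R>2\Lambda_c/9$, every density in $[3.06,\,2\sqrt3]$, including $\pi$, is attained by a wiring model of range $R$.*

*The layouts can be chosen continuous and equal to $z_0$ outside an arbitrarily small fraction of the area.*

Thus $\Lambda_c/6$ is the exact threshold for the bound $2\sqrt3$. The mechanism is that one source can move a pinwheel by $2R$. Opposite charges start at distance $\ell$, so independent decisions can bring them together once $4R>\ell$. The same examples locate the threshold for circular windows between $0.154\Lambda_c$ and $0.167\Lambda_c$.

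### Incommensurate and distorted mosaics

We now drop periodicity. Let the ON and OFF sites be $\Phi^{-1}(L)$ and $\Phi'^{-1}(L)$, where, for some $\mu\ne0$,
$$\Phi-\mathrm{id}\ \text{ and }\ \Phi'-\mathrm{id}\ \text{ are $\varepsilon$-Lipschitz},\qquad \Phi(y)-\Phi'(y)=y/\mu+o(|y|). \tag{1}$$
We keep $\Lambda_c=\frac{\sqrt3}{2}|\mu|r$. Undistorted lattices correspond to $\Phi(y)=y$, $\Phi'(y)=y/\lambda$ and $\varepsilon=1/|\mu|$. Condition (1) also admits correlated distortions that destroy the periodicity of the Moiré pattern. Each cell is then displaced independently from its site, with probability density $f$.

A rule is *homogeneous of radius $R_0$* if it is equivariant under all rotations and translations and $z(y)$ depends only on two inputs within Euclidean distance $R_0$. These are the actual positions and types of the RGCs, and an independent homogeneous Poisson process with uniform marks in $[0,1]$.

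**Theorem 3.** *Fix $r$, $R_0$ and a rotation-invariant, almost everywhere continuous density $f$ of bounded support. There is $\varepsilon>0$ such that, for all mosaics satisfying (1), every homogeneous rule of radius $R_0$ with almost surely regular layouts has $\rho\ge2\sqrt3$.*

*If $f$ is instead an isotropic Gaussian, then for each $\delta>0$ there is $\varepsilon>0$ for which the conclusion holds with $\rho\ge(1-\delta)2\sqrt3$.*

The number $\varepsilon$ does not depend on the rule. Jitter is essential, since the statement is false for perfect lattices (see Methods).

## Discussion

### Wiring range and anatomical convergence

For $r=r'=170\,\mu$m and $\Delta\alpha\approx7.34^\circ$, we have $\Lambda_c\approx1.15$ mm. Theorems 1 and 2 then give the following scales.

| Range | Length | RGCs per window | Density |
|---|---|---|---|
| below $\Lambda_c/6$ | 192 µm | about 8 | at least $2\sqrt3$ |
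| below $4\Lambda_c/21$ | 219 µm | about 10 | above 3.197 |
| above $2\Lambda_c/9$ | 256 µm | about 14 | $\pi$ is attainable |

In this geometry, the discrepancy found in [5] persists for all models confined to windows of up to about ten RGCs. The anatomical estimate quoted there is 10–25 RGCs per simple cell. Over much of that interval, density alone cannot exclude every rule. Our examples are artificial, however, and we do not claim that they match the other statistics of the common design.

### Scope of the bounds

We normalize by $\Lambda_c$, the spacing that the Moiré hypothesis predicts. The wavelet estimates in [5] were close to $\Lambda_c$ or larger, and a larger spacing only raises the density. Our theorems complement those simulations but do not contain them: Gaussian smoothing has unbounded range, and the $\varepsilon$ in our proof of Theorem 3 is far too small for a $7^\circ$ twist. Mosaics without lattice order, for which there is good experimental evidence [13,14], are not treated. The exact range at which $\rho=\pi$ first becomes possible remains open between $0.190\Lambda_c$ and $0.223\Lambda_c$.

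## Methods

### Symmetrizing the sources

Let $G$ be a discrete group of rotations and translations for which property 2 holds. Let the window $K$ be a disc or hexagon invariant under the linear parts of $G$, and let $K'=\kappa K$ with $\kappa>1$. Define
$$F=\{s:\ gs-s\notin2K'\text{ for all }g\in G\setminus\{1\}\}.$$
This set is $G$-invariant, and $G$ acts freely on it. Choose a Borel set $F_0$ containing one point of each orbit in $F$. Let $\xi^*$ equal $\xi$ outside $F$ and equal $g(\xi|_{F_0})$ on each $gF_0$. Starred quantities refer to $z^*=z[\xi^*]$.

**Lemma 1.** *Every point has a neighborhood on which $z^*$ and $z$ have the same law. Moreover,*
$$z^*(gy)=e^{2i\varphi}z^*(y)\qquad\text{for all $g\in G$, whenever } y+K\subset F. \tag{2}$$

*Proof.* Fix $y$, and put $U=y+K'$ and $U_g=U\cap gF_0$. The sets $g^{-1}U_g\subset F_0$ are pairwise disjoint. Indeed, if $s\in F_0$ and $gs,hs\in U$, then $gs-hs\in2K'$. Hence $h^{-1}gs-s\in2K'$, which forces $g=h$.

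The pieces $\xi^*|_{U_g}=g(\xi|_{g^{-1}U_g})$ are therefore independent of each other and of $\xi|_{U\setminus F}$. Each has the law of $\xi|_{U_g}$. Thus $\xi^*|_U$ has the law of $\xi|_U$, and the layouts agree in law on $y+(\kappa-1)K$. Eq. (2) follows from symmetry and locality, because $g\xi^*=\xi^*$ on $F$. ∎

Consequently, $z^*$ is almost surely regular on any open set where $z$ is. Summing over small Borel pieces of a region $U$ in that set gives
$$\mathbb EN^*(U)=\mathbb EN(U),\qquad\text{and, if this is finite,}\qquad \mathbb EW^*(U)=\mathbb EW(U). \tag{3}$$

Suppose that a simple closed curve avoids exceptional points, is invariant under a rotation in $G$ of order $m$, and satisfies (2). Its $m$ congruent arcs contribute the same phase increment, equal to $2/m$ turns modulo 1. The enclosed charge thus satisfies
$$W^*\equiv2\pmod m. \tag{4}$$

The tilings below are $G$-invariant, and $G$ acts freely on their vertices. We move one vertex of each orbit slightly and extend the displacement by $G$. By Fubini's theorem, for almost every displacement the sides almost surely avoid the countable exceptional set. All the separation conditions we use are strict and survive this perturbation, which we leave implicit.

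### Proof of Theorem 1(a)

Let $G$ be generated by the translations in $M$ and by multiplication by $\omega$. Its rotations are those by $\pm120^\circ$ about points of $T$. Its three orbits on $T$ give a proper three-coloring of this lattice.

Choose $R<R'<\ell/4$ and let $K'$ have radius $R'$. Nonzero translations in $G$ have norm at least $2\ell$ and impose no condition on $F$. The complement of $F$ is therefore the union of the sets
$$Z_c=c+\frac{2}{1-\omega}K',\qquad c\in T. \tag{5}$$
Each $Z_c$ is a hexagon turned by $30^\circ$ relative to $K$, with inradius $R'$. In each edge direction of $T$, the set $Z_c+K$ extends from $c$ by $R'+R<\ell/2$. It thus lies in the interior of the Voronoi cell of $c$, and (2) holds on all Voronoi boundaries.

Take one Voronoi cell of each color. Together they form a fundamental domain of $M$. By (4), each has nonzero net charge. The three charges sum to zero, since the sides cancel in pairs under translations in $M$. Their absolute values therefore sum to an even number that is at least 3, hence at least 4. Eq. (3) gives $\rho\ge2\sqrt3$.

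For circular windows, $Z_c$ is a disc of radius $2R'/\sqrt3$. The argument applies when $R+2R'/\sqrt3<\ell/2$, which gives the stated radius. ∎

### An inequality for three independent samples

Write $x_\pm=\max(\pm x,0)$.

**Lemma 2.** *Let $X,X'$ be independent integrable real random variables. Let $X_1,X_2,X_3$ be independent copies of $X$, and $X_1',X_2',X_3'$ independent copies of $X'$. Then*
$$\mathbb E\max_iX_i-\mathbb E\min_iX'_i\ \le\ 3\,\mathbb E(X-X')_++\tfrac14\,\mathbb E(X'-X)_+ .$$

*Proof.* Put $x=\mathbb P(X\le t)$ and $y=\mathbb P(X'>t)$. The left side is $\int(1-x^3-y^3)\,dt$, and the right side is $\int[3(1-x)(1-y)+xy/4]\,dt$. With $u=x+y$, the right integrand minus the left one equals
$$(u-1)^2(u+2)+xy\left(\tfrac{13}{4}-3u\right).$$
This is nonnegative if $u\le13/12$. Otherwise use $xy\le u^2/4$ and put $v=u-6/5>-1$. The expression is then at least
$$2-3u+\tfrac{13}{16}u^2+\tfrac14u^3=\tfrac1{500}+\tfrac3{100}v+\tfrac{137}{80}v^2+\tfrac14v^3\ \ge\ \tfrac1{500}+\tfrac3{100}v+v^2 .$$
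The last quadratic has negative discriminant. ∎

### Proof of Theorem 1(b)

Assume $\rho<\infty$. Use the same group, with $R<R'<2\ell/7$. By (5), $Z_c\subset\{\|s-c\|\le\frac43R'\}$. Hence the sets $Z_c$ are disjoint, and
$$Z_c+K\subset\{\|y-c\|<2\ell/3\}. \tag{6}$$
Condition on $\xi|_F$. Until the last step, all laws and expectations are conditional. The remaining randomness lies in the sets $Z_c$, and the law of $\xi^*$ is still $G$-invariant.

**The tiling.** In each triangle of $T$, join the centroid to the six points that trisect the sides. These segments cut the plane into a six-pointed star $\Sigma_u$ around each vertex $u$ and a rhombus $H_e$ across the middle third of each edge $e$. For $e=uv$, let $\gamma_{uv}$ be the common boundary of $\Sigma_u$ and $H_e$. It joins the two centroids adjacent to $e$ through the trisection point nearer to $u$.

Within a triangle having vertex $v$, we have $\|y-v\|=\ell(1-b_v)$, where $b_v$ is the barycentric coordinate of $y$. Together with (6), this gives three facts.

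- Centroids have distance at least $2\ell/3$ from $T$, so $z^*$ is deterministic there and satisfies (2).
- Points of $\Sigma_u$ have distance at least $2\ell/3$ from $T\setminus\{u\}$, so $z^*|_{\Sigma_u}$ depends only on the sources in $Z_u$.
- On $\gamma_{uv}$ we have $\|y-v\|=2\ell/3$, so $\gamma_{uv}+K\subset\{\|s-v\|<\ell\}$. For the three neighbors $v$ of $u$ that share a color, these balls are disjoint, because their centers are $2\ell$ apart in norm.

**Phase increments.** Label the colors by $j\in\mathbb Z/3$ and orient each edge from color $j$ to color $j+1$. The edges leaving color $j$ form one $G$-orbit, which we call class $j$. For $e=u\to v$, let $X_e$ and $X'_e$ be the increments of $(\arg z^*)/2\pi$ along $\gamma_{uv}$ and $\gamma_{vu}$, both traversed from the right of $e$ to its left. Then
$$W^*(\Sigma_u)=\sum_{e\text{ leaving }u}X_e-\sum_{e\text{ entering }u}X'_e,\qquad W^*(H_e)=X'_e-X_e. \tag{7}$$

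By the second fact, $X_e$ and $X'_e$ are independent. Their difference is integrable, so each is integrable. Their joint law depends only on the class, and we write $(X_j,X_j')$ for a representative pair. By the third fact, each of the two sums in (7) has three independent, identically distributed terms.

By the first fact, $X_e$ and $X'_e$ lie in $\alpha_j+\mathbb Z$ for a constant $\alpha_j$ depending only on the class. A counterclockwise turn of $120^\circ$ around a vertex crosses one outgoing and one incoming edge. Thus (2) gives $\alpha_j-\alpha_{j-1}\equiv2/3\pmod1$.

**Counting.** At a vertex $u$, put
$$D=\min_{e\text{ entering}}X'_e-\max_{e\text{ leaving}}X_e\ \in\ \tfrac13+\mathbb Z .$$
Since either $D\ge1/3$ or $D\le-2/3$, Eq. (7) implies
$$W^*(\Sigma_u)_-\ \ge\ (3D)_+\ \ge\ D+\tfrac23 .$$
Sum over one star $\Sigma_j$ of each color, regroup the terms by edge class, and apply Lemma 2:
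$$\sum_j\mathbb E\,W^*(\Sigma_j)_-\ \ge\ 2-3\sum_j\mathbb E(X_j-X_j')_+-\tfrac14\sum_j\mathbb E(X_j'-X_j)_+ . \tag{8}$$

A fundamental domain of $M$ consists of these three stars and three rhombi of each class. Let $n_\pm$ be the sum of $\mathbb E\,W^*(\cdot)_\pm$ over the twelve tiles. The expectations in (7) sum to zero, so $n_+=n_-$. Adding the negative parts for the rhombi to (8) gives
$$n_-\ \ge\ 2-\tfrac14\sum_j\mathbb E(X'_j-X_j)_+\ \ge\ 2-\frac{n_+}{12}.$$
Hence $n_++n_-\ge48/13$. This sum is at most the expected number of pinwheels in the domain. Removing the conditioning and using (3) yields $\rho\ge24\sqrt3/13$. ∎

### Proof of Theorem 2

**Moving a pinwheel.** Fix $0<\beta\le\pi/3$. Let $\chi$ equal 0 on $[0,\pi-\beta]$, equal 1 on $[\pi+\beta,2\pi]$, and be linear in between. With arguments in $[0,2\pi)$, define
$$\sigma_{a,b}(y)=\exp\left[2\pi i\,\chi\left(\arg\frac{y-b}{y-a}\right)\right].$$
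This factor is continuous away from $a$ and $b$, where its charges are $-1$ and $+1$. Multiplying by it moves a unit of charge from $a$ to $b$. It equals 1 outside a lens with tips $a,b$ and half-angle $\beta$. If $ab$ is parallel to an edge of $T$, the lens lies within $\|\cdot\|$-distance $|b-a|/2$ of its midpoint and $|b-a|$ of either tip.

Take undisplaced mosaics and a homogeneous Poisson process with uniform marks. Choose its intensity so that a disc of small radius $h$ is occupied with probability $0.99$. A *coin* at $s$ shows heads if the $h$-disc around $s$ contains a mark below a chosen threshold. Its probability can be set anywhere in $[0,0.99]$.

Each Moiré cell has six edges from an A-center $a$ to a B-center $b$. Six such edges meet at each A-center and three at each B-center.

**(a)** Let $m$ be the midpoint of such an edge. Place a coin of probability $p$ at the midpoint of $am$, and a coin of probability $q$ at the midpoint of $mb$. Multiply $z_0$ by $\sigma_{a,m}$ if the first shows heads, and by $\sigma_{m,b}$ if the second does. Doing this on all these edges gives a wiring model of range $\ell/4+O(h)$.

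An A-center has charge $2-Y$, with $Y\sim\mathrm{Bin}(6,p)$. A B-center has charge $Y'-1$, with $Y'\sim\mathrm{Bin}(3,q)$. A point $m$ carries one pinwheel with probability $p+q-2pq$, and none otherwise. Therefore
$$\mathbb EN(\text{cell})=4-12pq+2\,\mathbb E(Y-2)_++4\,\mathbb E(Y'-1)_+\ \le\ 4-12pq+40p^3+12q^2, \tag{9}$$
where we used $(Y-2)_+\le\binom Y3$ and $(Y'-1)_+\le\binom{Y'}2$. For $p=1/20$ and $q=1/40$, the right side is $4-1/400$.

**(b)** Now put $m=a+\frac23(b-a)$, again with a coin of probability $p$ at the midpoint of $am$. If the $h$-disc around a B-center is occupied, take its point of smallest mark. Among the three edges to A-centers, select the one closest to this point in direction, and apply $\sigma_{m,b}$ on that edge only. The range is $\ell/3+O(h)$.

Each edge is selected with probability $q=0.33$, independently of its coin, and now $Y'\le1$. The equality in (9) holds with its last term zero. The mean count is continuous in $p$. It equals 4 at $p=0$ and is at most $4-0.66+40/216<3.526$ at $p=1/6$, where $\rho<3.06$.

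**Continuity.** On the circle of radius $h$ around each point $a$, $m$ or $b$, write $z=\exp(in\phi+\psi(\phi))$. Here $n$ is the charge, and $\psi$ is complex, continuous and periodic, with mean $\psi_0$. At radius $th$, $0\le t\le1$, redefine
$$z=t^{|n|}\exp\big(in\phi+\psi_0+t(\psi-\psi_0)\big).$$
This respects the symmetry, preserves all charges, makes $z$ continuous and adds $O(h)$ to the range. Small $h$ gives the required ranges. The area fraction on which $z\ne z_0$ tends to zero with $h$ and $\beta$. ∎

These rules need no positional information from outside the window when it contains a disc of radius $\max(r,r')$. The neuron then sees a full triangle of each lattice, which determines $L$, $L'$ and $M=L\cap L'$.

### Proof of Theorem 3

Let $f$ be supported in a disc of radius $J$. Put $R=\max(R_0+J,r)$ and assume $\varepsilon\le1/20$. Write $d=\Phi-\Phi'$ and $T_0=L/(1-\omega)$.

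**Step 1: nearly symmetric sites.** For $\tau\in T_0$, the map $y\mapsto y-\mu(d(y)-\tau)$ is continuous and $o(|y|)$. By Brouwer's theorem it has a fixed point $y_\tau$, which satisfies $d(y_\tau)=\tau$. Choose an ON site $c=c_\tau$ within distance $r$ of $y_\tau$. Set $(m,k)=(6,2)$ if $\tau\in L$, and $(m,k)=(3,1)$ otherwise.

For $l\in L$, match the ON site $\Phi^{-1}(\Phi(c)+l)$ with the ideal site $c+l$. Match the OFF site $\Phi'^{-1}(\Phi(c)+l)$ with $c+\tau+l$. The ideal configuration has $m$-fold symmetry about $c$. By (1), a true site $x$ differs from its ideal site by at most $\varepsilon|x-c|+2\varepsilon r$.

Let $I$ be the set of cells whose true sites lie within $50R$ of $c$. Its size is bounded in terms of $R/r$. All other cells have true and ideal sites farther than $45R$ from $c$, and cannot affect the layout within $44R$.

Define
$$f_\varepsilon(x)=\inf_{|v|<53\varepsilon R}f(x+v),\qquad \theta=\int f_\varepsilon .$$
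The function $f_\varepsilon$ is rotation invariant, and $\theta\to1$ as $\varepsilon\to0$. The position density of each cell in $I$ is at least $f_\varepsilon$ centered at its ideal site. Let $\mathbb Q$ be the law obtained by applying the same rule to the ideal sites with jitter density $f_\varepsilon/\theta$. For small $\varepsilon$, the laws of the layout within $44R$ of $c$ satisfy
$$\mathbb P\ \ge\ \theta^{|I|}\,\mathbb Q\ \ge\ \tfrac34\,\mathbb Q. \tag{10}$$
In particular, the $\mathbb Q$-layout is almost surely regular there. Apply Lemma 1 to $\mathbb Q$, with the group of $m$ rotations about $c$ and discs $K,K'$ of radii $R$ and $3R/2$. Since $|gs-s|\ge|s-c|$ for $g\neq1$, Eq. (2) holds for $|y-c|>4R$.

**Step 2: the disc of radius $40R$ around $c$ has $\mathbb E_{\mathbb P}N\ge k$.** Suppose not. Choose radii $4R<a_0<\dots<a_{17}<40R$ with gaps greater than $2R$, whose circles almost surely avoid exceptional points. Let $W_j$ be the charge inside radius $a_j$.

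The $W_j$ depend on disjoint annuli of sources, so they are independent under both $\mathbb P$ and $\mathbb Q$. The $W_j^*$ are independent too, because rotations about $c$ preserve these annuli.

For some $1\le j\le16$, the annulus between $a_{j-1}$ and $a_j$ has $\mathbb P$-mean count below $1/8$. By (10) and (3), its mean count is below $1/6$ for both the $\mathbb Q$-layout and its symmetrization. Put $\bar w=\mathbb E_{\mathbb Q}W_{j-1}=\mathbb EW^*_{j-1}$. Independence and Jensen's inequality give
$$\mathbb E_{\mathbb Q}|W_j-\bar w|<\tfrac16,\qquad \mathbb E|W_j^*-\bar w|<\tfrac16 .$$
By (4) and the second inequality, some integer $w\equiv2\pmod m$ lies within $1/6$ of $\bar w$. Note that $|w|\ge k$. The first inequality then gives $\mathbb E_{\mathbb Q}|W_j-w|<1/3$. Hence $\mathbb Q(W_j=w)>2/3$, and $\mathbb P(W_j=w)>1/2$ by (10).

Thus $w$ is the median of $W_j$ under $\mathbb P$ and minimizes $x\mapsto\mathbb E_{\mathbb P}|W_j-x|$. Since $W_{j+1}$ is independent of $W_j$,
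$$\mathbb E_{\mathbb P}N\ \ge\ \mathbb E_{\mathbb P}|W_j|+\mathbb E_{\mathbb P}|W_{j+1}-W_j|\ \ge\ \mathbb E_{\mathbb P}|W_j|+\mathbb E_{\mathbb P}|w-W_j|\ \ge\ |w|\ \ge\ k .$$
This is a contradiction.

**Step 3: summing over discs.** The map $d$ is $2\varepsilon$-Lipschitz, and $T_0$ has spacing $r/\sqrt3$. The points $y_\tau$ are therefore at least $r/(2\sqrt3\varepsilon)$ apart, and the discs of Step 2 are disjoint for small $\varepsilon$. By (1), $|c_\tau|=(1+o(1))|\mu\tau|$ as $|\tau|\to\infty$. The weights $k$ sum to $2+1+1=4$ over the three cosets of $L$ in $T_0$. Asymptotically, there are thus at least four expected pinwheels per area $\frac{\sqrt3}{2}|\mu|^2r^2$, which gives $\rho\ge2\sqrt3$.

**Gaussian jitter.** Define $R$ and $I$ as above for a cutoff $J$. Consider the event that all cells in $I$ move by at most $J$ and no other cell lands within $45R$ of $c$. The sites have uniformly bounded density. Gaussian tail bounds therefore show that the probability of this event tends to 1 as $J\to\infty$, uniformly over the mosaics.

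Conditioned on this event, Step 1 applies to the truncated Gaussian. Taking $J$ large and then $\varepsilon$ small gives $\mathbb P\ge(1-\delta)\mathbb Q$. By (3) and (4), the disc of radius $40R$ has $\mathbb Q$-mean count at least $k$. Its $\mathbb P$-mean count is thus at least $(1-\delta)k$, and Step 3 completes the proof. ∎

**Jitter cannot be omitted.** Take perfect lattices with $\mu=a/2$, where $a$ is a large odd integer. They satisfy (1) with $\varepsilon=2/a$, and $L\cap L'=aL=2M$. A homogeneous rule of radius $2r$ can reconstruct both lattices and output the six-mode layout of their intersection. Its density is $\rho=2\sqrt3/4$.
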